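# TRUNCATED INCLUSION–EXCLUSION, CLOSED FORMS AND OPTIMAL TAIL APPROXIMATION OF THE GAUSSIAN CONTENT OF A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

Let $Z$ be standard normal in $R^d$ and let $\mathscr P$ be a convex polyhedron. Truncating the Naiman–Wynn identity at depth $k$ approximates $P[Z\in c\mathscr P]$ by normal distribution functions of dimension at most $k$. We determine the best accuracy, as $c\to\infty$, of any finite formula built from such functions, real algebraic operations, exponentials and logarithms. Arbitrary nesting is allowed, in the covariances as well as the thresholds. There is an exponent $s_k$, read off from the faces of $\mathscr P$, with the following property. Either $s_k=\infty$ and an exact formula exists, or every formula eventually has error at least $c^{-N}e^{-s_kc^2/2}$ for some $N$, while this accuracy can be reached for each fixed $N$.

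For generic polyhedra with the origin in their interior, $s_k$ is the squared distance from the origin to the faces of codimension $k+1$. For generic simple ones we also find the least number of $k$-variate evaluations needed at a prescribed exponential accuracy. The truncation exponent can fall short of $s_k$ by an arbitrarily large factor, but it is optimal for Tukey's procedure with known variance and at least $k+2$ equal cells. There no depth $k$ formula approximates a small $p$-value with relative error below $p^{k/(k+2)}$, apart from logarithmic factors.

*Key words and phrases.* Abstract tubes, inclusion–exclusion, multivariate normal distribution, Hardy fields, multiple comparisons.

## 1. Background

Naiman and Wynn (1997) study an inclusion–exclusion identity for a convex polyhedron $\mathscr P=\bigcap_iH_i$, indexed by the complex $\mathscr F$ of sets of facets having a common point [see also Edelsbrunner (1995)]. They prove that cutting it off at any depth produces a bound. For the coverage function $G(c)=P[Z\in c\mathscr P]$, the depth $k$ bound is

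$$B_k(c)=1+\sum_{J\in\mathscr F,\ \#(J)\le k}(-1)^{\#(J)}P\Big[Z\in c\bigcap_{i\in J}H_i^c\Big].\tag{1}$$

It requires only normal integrals of dimension at most $k$. Their experiments suggest that greater depth pays off far out in the tails. We ask how much more tail accuracy could be extracted from the same integrals. One might change the coefficients, add half-spaces, multiply terms, or adjust thresholds and correlations by functions of $c$ that themselves contain normal integrals. Our results cover all of these devices at once.

In Section 2 we define formulas of depth $k$ and an exponent $s_k(\mathscr P)$. In Section 3 we prove that it is the optimal tail exponent for every polyhedron (Theorem 1). In Section 4 we identify it geometrically under either of two hypotheses (Theorem 2), count the evaluations needed for generic simple polyhedra (Theorem 3), and return to the statistical examples of Naiman and Wynn.

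Earlier work restricts either the formula or the question. Linial and Nisan (1990) limit approximate inclusion–exclusion for a worst-case probability measure, and Goaoc et al. (2015) bound the size of identities valid for all measures. Neither excludes a formula that exploits normality. Kuriki, Miwa and Hayter (2011) refine the polyhedral identity, and Taylor, Takemura and Adler (2005) study the exponential error of one particular approximation, the expected Euler characteristic. Theorems of Liouville type, such as that of Singer, Saunders and Caviness (1985), concern exact representation and give no lower bound on an error.

The closest result known to us comes from van den Dries, Macintyre and Marker (1997). Their series method shows that no exp–log formula matches a divergent power series, such as that of Mills' ratio, to all orders. This is essentially our case $k=0$. For $k\ge1$ the formulas themselves have divergent expansions, so a different argument is needed. We construct a linear operator that annihilates every formula of depth $k$, sends $G$ to a function with a nonzero limit, and raises the exponential order of a function by a known amount.

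## 2. Closed forms and chains of faces

### 2.1. Terminology

Write $\Phi_j(h;\Sigma)$ for the $N_j(0,\Sigma)$ distribution function, and put $e_s=\exp(sc^2/2)$ for real $s$.

**DEFINITION 1.** A *formula of depth $k\ge0$* is a finite list of real functions on a half-line $(c_0,\infty)$, each of which is one of the following:

(i) a constant, the function $c$, or a sum, product or quotient of earlier members;

(ii) a continuous root of a monic polynomial whose coefficients are earlier members;

(iii) the exponential of an earlier member, or the logarithm of a positive one;

(iv) $\Phi_j(h;\Sigma)$ with $1\le j\le k$, where the entries of $h$ and $\Sigma$ are earlier members and $\Sigma$ is positive definite.

We identify a formula with its last member. A step of type (iv) is a *$j$-variate evaluation*.

A *word* $w=a_1\cdots a_m$ is a finite sequence of positive reals, called letters. It has *length* $m$ and *weight* $\|w\|=\sum a_i$. Linear combinations of words are multiplied by concatenation, and $\langle\cdot,\cdot\rangle$ is the inner product in which the words are orthonormal. Define

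$$T_\emptyset=1,\qquad T_{aw}(c)=\int_c^\infty e^{-at^2/2}\,T_w(t)\,dt,$$

and extend $T$ linearly. Up to a constant factor, $T_w$ is $P[c<X_1<\cdots<X_m]$ for independent $X_i\sim N(0,1/a_i)$, so it is a formula of depth $m$. Splitting the domain of integration shows that $T_uT_v$ is the sum of $T_w$ over all interlacings $w$ of $u$ and $v$, counted with multiplicity. This sum of words is the *shuffle product* of $u$ and $v$.

Put $M_w=e_{\|w\|}T_w$. Then

$$M_{aw}'=\|aw\|\,c\,M_{aw}-M_w.\tag{2}$$

Repeated integration by parts gives $M_w$ an asymptotic expansion $\hat M_w\in R[[1/c]]$, and these series satisfy (2).

### 2.2. An expansion over chains of faces

Let $\mathscr P\subseteq R^d$ be a $d$-dimensional polyhedron, possibly unbounded. All faces are taken to be nonempty. For a face $F$, let $p_F$ be the point of its affine hull nearest to the origin, and put $q(F)=|p_F|^2$.

Let $G_F(c)$ be the standard Gaussian content of $c(F-p_F)$ within its linear span, and let $\theta(F)=\lim_{c\to\infty}G_F(c)$. Then $\theta(F)>0$ exactly when $p_F\in F$, in which case we call $F$ *critical*. If $p_F$ is relatively interior to $F$, then $\theta(F)=1$.

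A *chain* of length $m\ge0$ is a sequence $\mathscr P=F_0\supset\cdots\supset F_m$ in which each face is a facet of its predecessor. Write $p_{F_i}-p_{F_{i-1}}=h_in_i$, where $n_i$ is the outer unit normal of $F_i$ within $F_{i-1}$. By orthogonality, $\sum h_i^2=q(F_m)$. Summing over all chains in which no $h_i$ vanishes, define

$$W=\sum\theta(F_m)\Big(\prod_{i=1}^m\frac{-h_i}{\sqrt{2\pi}}\Big)\,a_1\cdots a_m,\qquad a_i=h_i^2.\tag{3}$$

The following lemma is a tail version of a classical recursion [see Ruben (1960)].

**LEMMA 1.** $G=T_W$.

**PROOF.** Under dilation, a facet $F'$ of $F$ at signed distance $h$ from $p_F$ moves outward with speed $h$. Hence

$$G_F'(c)=\sum_{F'}\frac{h}{\sqrt{2\pi}}\,e^{-h^2c^2/2}\,G_{F'}(c).$$

Integrate from $c$ to $\infty$ and use induction on the dimension. □

### 2.3. The exponent

Write $[x,y]=xy-yx$. A *bracket of length $m\ge1$* is an expression $\lambda=[\cdots[a_1,a_2],\dots,a_m]$ in letters. Let $\mathscr J_k$ be the span of the products $u\lambda$, where $u$ is a word and $\lambda$ is a bracket of length greater than $k$. Since $\lambda a=a\lambda+[\lambda,a]$, this is a two-sided ideal. All words in a product $u\lambda$ have the same weight.

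**DEFINITION 2.** The exponent $s_k=s_k(\mathscr P)$ is the least weight of such a product with $\langle W,u\lambda\rangle\ne0$. It is $\infty$ if there is none.

Only rearrangements of the finitely many words of $W$ need to be tested.

**LEMMA 2.** *If a combination $V$ of words is orthogonal to $\mathscr J_k$, then $T_V$ is a polynomial in the functions $T_w$ with $w$ of length at most $k$.*

**PROOF.** Restrict to the finite alphabet of $V$. Let $\delta_a$ send $wa$ to $w$ and annihilate the words not ending in $a$. It is a derivation for the shuffle product. Put $\delta_{a_1\cdots a_m}=\delta_{a_1}\cdots\delta_{a_m}$ and extend linearly, so that

$$\delta_xV=\sum_u\langle V,ux\rangle\,u.\tag{4}$$

Let $\mathscr S_k$ be the shuffle algebra generated by the words of length at most $k$. For a bracket $\lambda$ of length greater than $k$, the derivation $\delta_\lambda$ kills these generators, and hence all of $\mathscr S_k$. Thus $\mathscr S_k\subseteq\mathscr J_k^\perp$.

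We compare dimensions using three facts from Reutenauer (1993). The Lyndon words are algebraically independent for the shuffle product (Radford's theorem). The number $l_j$ of Lyndon words of length $j$ is the dimension of the span of the brackets of length $j$. Ordered monomials in a basis of the span of all brackets span the concatenation algebra (Poincaré–Birkhoff–Witt).

In length $m$, the coefficient of $t^m$ in $\prod_{j\le k}(1-t^j)^{-l_j}$ is therefore a lower bound for the dimension of $\mathscr S_k$ and an upper bound for the codimension of $\mathscr J_k$. So $\mathscr S_k=\mathscr J_k^\perp$. □

## 3. The optimal tail accuracy

### 3.1. Derivations of bounded growth

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Its members are eventually monotone and of constant sign. Every Hardy field lies in one that is real closed and closed under exponentials and antiderivatives [Rosenlicht (1983)]. Let $\mathbb H$ be the smallest such Hardy field containing $R(c)$. It contains every $T_w$, and hence $G$.

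In $\mathbb H$ write $f\preceq g$ if $|f|\le c^N|g|$ eventually, for some $N$. Write $f\asymp g$ if $f\preceq g\preceq f$, and write $f\prec g$ if $c^Nf/g\to0$ for every $N$. For $g\ne0$, exactly one of $f\prec g$ and $g\preceq f$ holds.

**DEFINITION 3.** Let $K\subseteq\mathbb H$ be a subfield that is closed under differentiation and contains $R(c)$ and every $e_s$. A derivation $D:K\to\mathbb H$ has *type* $\alpha\ge0$ if it vanishes on $R(c)$, commutes with differentiation, and satisfies $Dh\preceq e_\alpha$ whenever $h\preceq1$.

**LEMMA 3.** *Let $D$ have type $\alpha$.*

(a) *If $h\preceq e_s$ then $Dh\preceq e_{s+\alpha}$, and if $h\prec e_s$ then $Dh\prec e_{s+\alpha}$.*

(b) *$D$ extends to a derivation of type $\alpha$ on all of $\mathbb H$.*

This lemma is what allows us to handle arbitrary nesting. It is proved in the Appendix. The next lemma supplies derivations to extend. Its proof adapts a standard argument for iterated integrals [see Deneufchâtel et al. (2011)].

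**LEMMA 4.** *The series $\hat M_w$ are linearly independent over $R(c)$.*

**PROOF.** Suppose not. Among nontrivial relations $\sum p_w\hat M_w=0$, minimize first the greatest length $m$ that occurs, and then the number of words of that length. Clearly $m\ge1$. Normalize so that $p_{bv}=1$ for some word $bv$ of length $m$, and put $s=\|bv\|$.

Apply $d/dc-sc$. By (2), the new coefficient of $\hat M_w$ is

$$p_w'+(\|w\|-s)c\,p_w-\sum_ap_{aw}.$$

It vanishes for $w=bv$, so by minimality it vanishes for every $w$. For words of length $m$, this forces the rational function $p_w$ to be zero unless $\|w\|=s$. Taking $w=v$ now gives $p_v'-bc\,p_v=1$. A rational solution can have no pole, and a polynomial solution is excluded by its degree. □

Let $\mathscr A$ be the $R(c)$-span of the functions $e_sT_w$. It is a ring closed under differentiation. Give $e_sT_w=e_{s-\|w\|}M_w$ the *degree* $s-\|w\|$. By Lemma 4, a nontrivial combination of these functions with greatest degree $\mu$ is $\asymp e_\mu$. In particular, they form a basis of $\mathscr A$.

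Define $R(c)$-linear maps by

$$\Theta(e_sT_w)=(s-\|w\|)e_sT_w,\qquad\delta_a(e_sT_w)=e_sT_{\delta_aw}.$$

Both are derivations of $\mathscr A$. Both commute with differentiation, which preserves degrees and removes first letters. Since $\delta_a$ raises degrees by $a$, we have $[\Theta,\delta_a]=a\delta_a$.

For nonzero $h\in\mathscr A$ we have $\Theta h/h\preceq1$ and $\delta_ah/h\preceq e_a$. These bounds pass to quotients. On the fraction field of $\mathscr A$, therefore, $\Theta$ has type $0$ and $\delta_a$ has type $a$. Extend them to $\mathbb H$ by Lemma 3, and put

$$D_a=a^{-1}[\Theta,\delta_a].$$

Then $D_a$ has type $a$, agrees with $\delta_a$ on $\mathscr A$, and is a commutator. Define $D_x$ for combinations $x$ of words just as $\delta_x$ was defined. These operators play the part of the alien derivations of Écalle (1981), although no analytic continuation is involved.

### 3.2. Derivations that annihilate a formula

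Let $\mathfrak g$ be the Lie algebra of derivations of $\mathbb H$ that vanish on $R(c)$ and commute with differentiation. Call a matrix indexed by the subsets of $\{1,\dots,j\}$ *triangular* if its $(J,I)$ entry is zero unless $J\subseteq I$.

**LEMMA 5.** *Every formula $f$ has its germ in $\mathbb H$. To each $j$-variate evaluation in $f$, and to each step of type* (iii) *with $j=0$, one can attach a Lie algebra homomorphism $\omega$ from $\mathfrak g$ to the real triangular matrices. If all of these homomorphisms vanish at $D$, then $Df=0$.*

The differential system below goes back to Plackett (1954); see Koyama (2013) for polyhedra. The use of $\omega$ follows Ax (1971) and Blázquez-Sanz et al. (2021).

**PROOF.** For $X\sim N_j(0,\Sigma)$, let

$$Y_{JI}=\Big(\prod_{i\in J}\frac{\partial}{\partial h_i}\Big)P[X_i\le h_i,\ i\in I].$$

The matrix $Y$ is triangular, and $\Phi_j$ is one of its entries. Its diagonal entries are marginal densities, so it is invertible.

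For $l\notin J$ we have $\partial Y_{JI}/\partial h_l=Y_{J\cup\{l\},I}$. The density $\phi$ of $(X_i)_{i\in I}$ satisfies $\sum_{l\in I}\sigma_{il}\,\partial\phi/\partial x_l=-x_i\phi$ for $i\in I$. Integrating over the coordinates in $I\setminus J$ gives

$$\sum_{l\in J}\sigma_{il}\frac{\partial Y_{JI}}{\partial h_l}=-h_iY_{JI}-\sum_{l\notin J}\sigma_{il}Y_{J\cup\{l\},I},\qquad i\in J.$$

(Both sides vanish if $J\not\subseteq I$.) These equations determine the remaining derivatives in $h$. By the heat equation, $\partial/\partial\sigma_{il}$ acts as $\partial^2/\partial h_i\partial h_l$, with a factor $1/2$ when $i=l$.

Thus, in the variables $z=(h,\Sigma)$, we have $\partial Y/\partial z_i=A_iY$. The $A_i$ are triangular and rational, and their denominators are products of principal minors of $\Sigma$. Equality of mixed derivatives gives

$$\partial A_i/\partial z_l+A_iA_l=\partial A_l/\partial z_i+A_lA_i.\tag{5}$$

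For a step of type (iii), use $Y=e^z$ and $A_1=1$.

If the arguments $z$ lie in $\mathbb H$, then $Y$ solves a triangular linear differential system over $\mathbb H$. Its entries are obtained by exponentials and antiderivatives, so they lie in $\mathbb H$. Logarithms are antiderivatives, and a continuous root of a monic polynomial over the real closed field $\mathbb H$ eventually equals one of its roots in $\mathbb H$. By induction, $f\in\mathbb H$.

For any $R$-linear derivation $D$ of $\mathbb H$, define $\omega(D)$ by

$$DY=\sum_i(Dz_i)A_iY+Y\omega(D).\tag{6}$$

Apply a second derivation $\tilde D$ to (6), antisymmetrize and use (5). This yields

$$\omega([D,\tilde D])=[\omega(D),\omega(\tilde D)]+D\omega(\tilde D)-\tilde D\omega(D).$$

The chain rule says that $\omega(d/dc)=0$. Taking $\tilde D=d/dc$ shows that $\omega(D)$ is constant for $D\in\mathfrak g$. The same identity then shows that $\omega$ is a homomorphism on $\mathfrak g$.

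Finally, if every $\omega(D)$ is zero, then $D$ kills the members of the list one after another. This follows from (6) for steps (iii) and (iv), and it is automatic for algebraic steps. □

Each $\omega(D_a)$ is a commutator of triangular matrices, so its diagonal is zero. For a bracket $\lambda$ of length $m$, it follows that

$$\omega(D_\lambda)_{JI}=0\quad\text{unless }J\subseteq I\text{ and }\#(I\setminus J)\ge m.\tag{7}$$

### 3.3. The main result

**THEOREM 1.** *Let $\mathscr P\subseteq R^d$ be a $d$-dimensional polyhedron, and let $k\ge0$. If $s_k=\infty$, then $G$ is a formula of depth $k$. Otherwise the following hold.*

(a) *For every formula $f$ of depth $k$ there is an $N$ such that, for all large $c$,*

$$|G(c)-f(c)|\ge c^{-N}e^{-s_kc^2/2}.$$

(b) *For every $N$ there is a formula $f$ of depth $k$ such that, for all large $c$,*

$$|G(c)-f(c)|\le c^{-N}e^{-s_kc^2/2}.$$

**PROOF.** For (a), choose $x=u\lambda$ of weight $s_k$ as in Definition 2. By (7) and Lemma 5, $D_\lambda f=0$, and hence $D_xf=0$. By Lemma 1 and (4),

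$$D_x(G-f)=\sum_v\langle W,vx\rangle T_v\longrightarrow\langle W,x\rangle\ne0$$

as $c\to\infty$. If $G-f\prec e_{-s_k}$, repeated use of Lemma 3(a) would give $D_x(G-f)\prec1$, a contradiction. Thus $e_{-s_k}\preceq G-f$.

Now let $V$ be the part of $W$ of weight less than $s_k$. It is orthogonal to $\mathscr J_k$, so $T_V$ is a formula of depth $k$ by Lemma 2. If $s_k=\infty$, then $T_V=G$. Otherwise, replace $M_w$ in each remaining term $e_{-\|w\|}M_w$ by a sufficiently long partial sum of $\hat M_w$. This proves (b). □

**REMARK 1.** Adding $\pm c^{-N}e_{-s_k}$ in (b) gives upper and lower bounds valid for large $c$, so requiring such a bound does not change the exponent. The theorem concerns one finite formula used for all large $c$. It does not restrict quadrature with a growing number of nodes, and Definition 1 does not include quantile functions or oscillating functions.

## 4. Consequences for inclusion–exclusion

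### 4.1. Geometric form of the exponent

From now on the origin is interior to $\mathscr P$, and the facet half-spaces are $H_i=\{x:u_i^tx\le1\}$. Let $R_j$ be the distance from the origin to the union of the faces of codimension $j$, with $R_j=\infty$ if there are none. Call $\mathscr P$ *simple* if the normals of the facets through any one face are linearly independent. Call it *generic* if the numbers $q(F)$, for the proper faces $F$, are linearly independent over the rationals.

**REMARK 2.** Almost every choice of the $u_i$ gives a generic simple polyhedron. Simplicity is standard. For genericity, let $q_J$ be the squared distance from the origin to $\{x:u_j^tx=1,\ j\in J\}$, where $1\le\#(J)\le d$. It suffices to show that these rational functions of the $u_i$ are linearly independent.

Given a relation, take a maximal $J$ occurring in it. Let the $u_i$ approach a general point of the subspace $\sum_{j\in J}u_j=0$. Then $q_J\ge\#(J)^2/|\sum_Ju_j|^2\to\infty$. Every other index set in the relation omits an element of $J$, so its vectors remain independent and its term remains bounded. This is a contradiction.

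**THEOREM 2.** *Suppose $R_{k+1}<\infty$. Then $s_k\ge R_{k+1}^2$. Equality holds if $\mathscr P$ is generic, and also if $R_{k+1}^2<2R_1^2$.*

**PROOF.** A word of $W$ of length greater than $k$ has weight $q(F)$ for a critical face $F$ of codimension greater than $k$. This proves the inequality.

Let $x$ be a point nearest to the origin in the union of the faces of codimension $k+1$. Let $F$ be the face containing $x$ in its relative interior, so that $x=p_F$. The tangent cone of $\mathscr P$ at $x$ contains $-x$, and it is generated by directions into the faces that have $F$ as a facet. One of these directions decreases the norm. Hence $F$ has codimension exactly $k+1$, and it is critical with $q(F)=R_{k+1}^2$.

Suppose $\mathscr P$ is generic. Then each letter $q(F_i)-q(F_{i-1})$ is nonzero and determines the pair $(F_{i-1},F_i)$. Take a chain ending at $F$, with word $w$, and let $\lambda$ be the bracket of its letters in order. The letters are distinct, and no other chain has a rearrangement of them. Therefore

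$$\langle W,\lambda\rangle=\langle W,w\rangle\ne0.\tag{8}$$

Suppose instead that $R_{k+1}^2<2R_1^2$. Consider the chains of length $k+1$ ending at critical faces with $q=R_{k+1}^2$. Let $w=(a_1,\dots,a_{k+1})$ be the lexicographically least of their sequences $(h_i^2)$, with zeros allowed for the moment. We claim that every such chain with sequence $w$ has all $h_i>0$.

Keep only the half-spaces whose facets contain the last face of the chain. They cut out a cone, whose faces $C_i$ have the same affine hulls as the $F_i$. Suppose $p_{F_{i-1}}$ is relatively interior to $C_{i-1}$, as holds for $i=1$. Then $h_i>0$. By minimality of $w$, it is the least distance from this point to a facet hyperplane of $C_{i-1}$. So the relative ball of radius $h_i$ about $p_{F_{i-1}}$ lies in $C_{i-1}$ and touches $C_i$ at $p_{F_i}$. A ball has only one tangent hyperplane at a point, so $p_{F_i}$ is relatively interior to $C_i$. The claim follows by induction.

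Thus the contributions to $\langle W,w\rangle$ in (3) do not cancel. Also $a_1\ge R_1^2>\|w\|/2$, so $a_1$ exceeds every other letter. Let $\lambda$ be the bracket of the letters of $w$. Every word of $\lambda$ other than $w$ begins with a smaller letter, and so is absent from $W$. Again (8) holds, and in both cases $s_k\le R_{k+1}^2$. □

Some hypothesis is needed, since a centered cube has $s_1=\infty$ by independence. The second paragraph of the proof also shows that the finite $R_j$ increase strictly. For a generic polytope, each additional unit of depth up to $d$ therefore gives an exponential gain that no formula of smaller depth can match.

### 4.2. The number of evaluations

**THEOREM 3.** *Let $\mathscr P$ be generic and simple, let $k\ge1$, and let $0<s<R_{k+1}^2$. Among formulas of depth $k$ whose error is $O(c^{-N}e^{-sc^2/2})$ for every $N$, the least number of $k$-variate evaluations equals the number of critical faces $F$ of codimension $k$ with $q(F)\le s$.*

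**PROOF.** Let $F$ be a critical face, lying on the facets indexed by $J$. Write $p_F=\sum_{j\in J}\beta_ju_j$. Genericity implies that $\theta(F)=1$ and that no $\beta_j$ vanishes. Put

$$C_F=\{x:\beta_j(u_j^tx-1)\ge0,\ j\in J\}.$$

On $C_F$ we have $p_F^tx\ge\sum\beta_j=q(F)$. Its nonminimal faces have smaller values of $q$, so only its minimal face is critical.

The chains of $C_F$ ending there correspond to the chains of $\mathscr P$ ending at $F$, with one sign change for each positive $\beta_j$. Applying Lemma 1 to $\mathscr P$ and to each $C_F$ gives

$$G(c)=\sum_{F\text{ critical}}(-1)^{\#\{j:\,\beta_j>0\}}P[Z\in cC_F],\tag{9}$$

where $F=\mathscr P$ contributes $1$. For polytopes, this is the Gaussian integral of a decomposition of Agapito and Godinho (2007). Keeping the terms with $q(F)\le s$ gives a formula with the required depth, error and number of evaluations.

Conversely, suppose the relevant faces of codimension $k$ have weights $q_1,\dots,q_n$, which are distinct by genericity. As in (8), choose brackets $\lambda_i$ of length $k$ and weight $q_i$ with $\langle W,\lambda_i\rangle\ne0$. Let $f$ have depth $k$ and use fewer than $n$ evaluations of dimension $k$.

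By (7), the vanishing of $\omega$ on $D=\sum t_iD_{\lambda_i}$ imposes at most one linear condition on $t$ for each such evaluation. The other steps impose none. So all the homomorphisms $\omega$ vanish at $D$ for some $t\ne0$.

They then vanish at $D^{(j)}$ for every $j$, where $D^{(0)}=D$ and $D^{(j+1)}=[\Theta,D^{(j)}]$. Each $D^{(j)}$ has type $s$, and

$$D^{(j)}(G-f)\longrightarrow\sum_it_iq_i^{\,j}\langle W,\lambda_i\rangle.$$

By the Vandermonde determinant, this limit is nonzero for some $j$. Lemma 3(a) now excludes $G-f\prec e_{-s}$. □

### 4.3. Comparison with truncation

Let $k\ge1$ and $R_{k+1}<\infty$. Let $r_{k+1}$ be the least distance from the origin to a set $\bigcap_{i\in J}H_i^c$ with $J\in\mathscr F$ and $\#(J)=k+1$. Dilating a nearest face point slightly shows that $r_{k+1}\le R_{k+1}$.

By Theorems 2–4 of Naiman and Wynn (1997), the pointwise error behind (1) is, up to a fixed sign, the rank of the boundary map on the $k$-simplices $J\in\mathscr F$ whose constraints are all violated. When there are such simplices, this rank lies between $1$ and their number. So $|G-B_k|$ lies between the largest and the sum of the omitted depth $k+1$ probabilities. Hence

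$$G-B_k\asymp\exp(-r_{k+1}^2c^2/2).\tag{10}$$

Under either hypothesis of Theorem 2, truncation therefore has the optimal exponent exactly when $r_{k+1}=R_{k+1}$.

**EXAMPLE 1.** For small $\varepsilon>0$, consider the quadrilateral given by $|x_2|\le1$, $\ x_2+\varepsilon x_1\le2$ and $x_1\ge-1/\varepsilon$. Here $r_2^2\le4$, while $s_1\ge R_2^2=1+\varepsilon^{-2}$. The exponent of the depth 1 bound can thus be improved by an arbitrarily large factor without increasing the depth.

### 4.4. Statistical examples

Suppose the $u_i$ are distinct unit vectors whose largest pairwise inner product is $\rho>0$. Then $R_1=1$, and $p=1-G(c)\asymp e^{-c^2/2}$ is the $p$-value of the largest standardized statistic. If $u_i^tx\ge1$ for $j$ indices, summing these inequalities and applying Cauchy–Schwarz gives

$$|x|^2\ge\frac{j}{1+(j-1)\rho}.\tag{11}$$

#### 4.4.1. The Bonferroni bound and signal detection

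Let $u_1^tu_2=\rho$. The point $(u_1+u_2)/(1+\rho)$ lies in $\mathscr P$, lies on two facets, and attains (11) for $j=2$. By Theorem 2,

$$s_1=R_2^2=r_2^2=2/(1+\rho).$$

Up to powers of $\log(1/p)$, the Bonferroni bound thus has relative error $p^{(1-\rho)/(1+\rho)}$, and no formula of depth 1 does better. This applies to the known-variance Tukey–Kramer procedure with at least three cells of any sizes. In the signal detection example of Naiman and Wynn, $\rho=\sqrt{2/3}$, so the best possible power of $p$ is about $0.101$.

#### 4.4.2. Tukey's procedure

For $n\ge k+2$ equal cells and known variance, the polyhedron is $\{x\in R^n:|x_i-x_l|\le\sqrt2\text{ for all }i,l\}$, and $\rho=1/2$. Put $j=k+1$. The point

$$\frac{\sqrt2}{j+1}\,(j,\underbrace{-1,\dots,-1}_{j},0,\dots,0)$$

lies in $\mathscr P$, satisfies $j$ independent constraints with equality, and attains (11). Its squared norm is less than $2$, so Theorem 2 gives

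$$s_k=R_{k+1}^2=r_{k+1}^2=\frac{2(k+1)}{k+2}.$$

Every formula of depth $k$ therefore has relative error at least $p^{k/(k+2)}(\log(1/p))^{-N}$, for some $N$ and all small $p$. By (10), the Naiman–Wynn bound attains this power at every depth $1\le k\le n-2$.

## APPENDIX

**Proof of Lemma 3.** Put $E=e_\alpha$. We use the following rule for $g,h\in\mathbb H$:

$$g'\preceq h\ \text{ implies }\ g\preceq h,\quad\text{provided that }1\preceq h,\text{ or that }h\prec1\text{ and }g\to0.\tag{12}$$

In the first case, integrate an increasing majorant $c^N|h|$. In the second, integrate from $\infty$ and use that $c^{N+2}|h|$ eventually decreases.

By l'Hôpital's rule, $h\preceq1$ implies $h'\preceq1$. Apply this, and the definition of type, to whichever of $g$ and $1/g$ is $\preceq1$. We obtain

$$g'\preceq1+g^2\quad(g\in\mathbb H),\qquad Dg\preceq E(1+g^2)\quad(g\in K).\tag{13}$$

In particular, $h'/h\preceq1+\log^2|h|$ for nonzero $h\in\mathbb H$. For nonzero $h\in K$ we have $(Dh/h)'=D(h'/h)$, so (12) and (13) give

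$$Dh/h\preceq E(1+\log^4|h|).\tag{14}$$

Consequently $h\prec1$ implies $h'\prec1$ and, for $h\in K$, also $Dh\prec E$. Furthermore $De_s/e_s$ is constant, since its derivative is $D(sc)=0$. Applying these facts to $h/e_s$ proves (a). It also shows that differentiation preserves the relations $h\preceq e_s$ and $h\prec e_s$.

For (b), Zorn's lemma lets us assume that $(K,D)$ has no proper extension of type $\alpha$. It suffices to show that $K$ is real closed and closed under antiderivatives and exponentials.

*Step 1. $K$ is real closed.* This step parallels the treatment of small derivations in Aschenbrenner, van den Dries and van der Hoeven (2017). The set $O=\{h\in\mathbb H:h\preceq1\}$ is a convex valuation ring. Put $O_K=O\cap K$. An ordered field with a convex valuation ring is real closed if and only if it is henselian, its residue field is real closed, and its value group is divisible [Engler and Prestel (2005)]. On an algebraic extension of $K$ in $\mathbb H$, the derivation $D$ extends uniquely and still commutes with differentiation. Only its growth needs checking.

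If the value group of $K$ is not divisible, there are a prime $n$ and an element $y\in\mathbb H$ with $y^n\in K$ whose value lies outside that group. The nonzero terms of a sum $\sum_{i<n}f_iy^i$, with $f_i\in K$, have distinct values. If the sum lies in $O$, then so does each term $z$. Applying (14) to $z^n\in K$ gives $Dz\preceq E$. So $D$ has type $\alpha$ on $K(y)$, contrary to maximality.

Next let $y\in O$ be a root of a monic $Q\in O_K[X]$ with $Q'(y)\asymp1$. Since $O_K$ is integrally closed, we may take $Q$ to be the minimal polynomial. Applying $D$ to $Q(y)=0$ gives $Dy\preceq E$. The integral closure $B$ of $O_K$ in $K(y)$ satisfies $Q'(y)B\subseteq O_K[y]$, and $O\cap K(y)$ is a localization of $B$. Each element of $O\cap K(y)$ is therefore a quotient of elements of $O_K[y]$ with denominator $\asymp1$. Thus $D$ has type $\alpha$ on $K(y)$, and $y\in K$.

Since $\mathbb H$ is henselian, it follows that $K$ is henselian and that its residue field is relatively algebraically closed in that of $\mathbb H$. The quoted criterion shows that $K$ is real closed.

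*Step 2. A test for transcendental extensions.* Let $y\in\mathbb H\setminus K$, and extend $D$ to $K(y)$ by choosing $Dy$. Call $u\in K(y)$ *good* if $u=mw$ with $m\in K$, $\ w\asymp1$ and $Dw\preceq E$. We claim that the growth condition holds on $K(y)$ if every element of $y+K$ is good.

The nonzero good elements form a multiplicative group. If $u=mw$ is good and $f\in K$, then $u^2+f^2$ is good: factor out $m^2$ if $f\preceq m$, and $f^2$ otherwise. Since $K$ is real closed, factoring polynomials shows that every element of $K(y)$ is good. Finally, if $mw\preceq1$, then $m\preceq1$ and $D(mw)\preceq E$. This proves the claim.

*Step 3. $K$ is closed under antiderivatives.* Suppose $y'\in K$ and $y\notin K$. Take $Dy$ to be an antiderivative of $D(y')$, so that $D$ commutes with differentiation on $K(y)$.

The constant of integration is chosen as follows. If some $u_0\in y+K$ satisfies $u_0\prec1/E$, then $D(u_0')\prec1$, and we arrange that $Du_0\to0$. Otherwise the choice is arbitrary. Applying (a) to $u-u_0$, we see that

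$$u\in y+K\ \text{ and }\ u\prec1/E\quad\text{imply}\quad Du\to0.\tag{15}$$

Let $u\in y+K$, and put $g=u'$, a nonzero element of $K$. If $u\asymp1$, then $(Du)'=Dg\preceq E$, so $u$ is good by (12).

Otherwise $\log|u|/\log c\to\pm\infty$. Two applications of l'Hôpital's rule give $u/g=o(c)$ and then $(u/g)'=1-ug'/g^2\to0$. Hence $u=mw$, where $m=g^2/g'\in K$ and $w\to1$. A third application gives $g/m'\to1$, so that $m/m'=o(c)$.

Apply $D$ to the identity $w+(m/m')w'=g/m'$. We obtain

$$Dw+(m/m')(Dw)'=\xi,\qquad\text{where }\ \xi=D(g/m')-w'D(m/m')\preceq E.$$

It follows that

$$\big(m(Dw-\xi)\big)'=-m\xi'\preceq mE.$$

If $mE\prec1$, then $m(Dw-\xi)=Du-wDm-m\xi$ tends to zero, by (15) and (a). Thus (12) applies whether or not $mE\prec1$, and it gives $Dw\preceq E$. So $u$ is good, and Step 2 contradicts maximality.

*Step 4. $K$ is closed under exponentials.* By Step 3, $K$ contains $\log|f|$ for each nonzero $f\in K$. The difference

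$$\chi(f)=Df/f-D\log|f|$$

has derivative zero, so it is constant. By (a), $\chi(f)=0$ when $f-1\prec1/E$. Suppose $y=e^g\notin K$ with $g\in K$.

First suppose that $y\asymp f$ for no $f\in K$. Set $Dy=yDg$, so that $D$ commutes with differentiation. A nonzero term $z=fy^i$, with $f\in K$ and $i$ an integer, satisfies $Dz/z=\chi(f)+D\log|z|$, where $\log|z|\in K$. By (13), $z\preceq1$ implies $Dz\preceq E$.

Terms with different $i$ have different values, because the value group of $K$ is divisible. Given an element of $O\cap K(y)$, divide its numerator and denominator by the dominant term of the denominator. All terms are then $\preceq1$, and the denominator is $\asymp1$. So $D$ has type $\alpha$ on $K(y)$, a contradiction.

In the remaining case, divide $y$ by a positive element of $K$ so that $y\asymp1$. If $y-f\prec1/E$ for some $f\in K$, divide by this $f$ as well, so that $y-1\prec1/E$. With the new $y$ and $g=\log y$, set $Dy=yDg$. Again $D$ commutes with differentiation, and $Dy\preceq E$.

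Let $u=y-f$ with $f\in K$. If $1\preceq u$, then $u$ is good, with $m=1$ when $f\preceq1$ and $m=f$ otherwise. If $u\prec1$, then $f>0$, $\ f\asymp1$ and $\eta=g-\log f\prec1$. Write $u=f\eta\,w$, where $w=(e^\eta-1)/\eta\to1$. Then

$$Dw=\frac{\eta e^\eta-e^\eta+1}{\eta^2}\,D\eta-\chi(f)\frac{e^\eta}{\eta}.$$

The first term is $\preceq E$, and so is the second if $1/E\preceq\eta$. If instead $\eta\prec1/E$, then $y-f\prec1/E$. Our normalization gives $f-1\prec1/E$, and so $\chi(f)=0$. Thus $u$ is good in every case, and Step 2 again contradicts maximality. Hence $K=\mathbb H$. □

## REFERENCES

Agapito, J. and Godinho, L. (2007). New polytope decompositions and Euler–Maclaurin formulas for simple integral polytopes. *Adv. Math.* **214** 379–416.

Aschenbrenner, M., van den Dries, L. and van der Hoeven, J. (2017). *Asymptotic Differential Algebra and Model Theory of Transseries*. Princeton Univ. Press.

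Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* **93** 252–268.

Blázquez-Sanz, D., Casale, G., Freitag, J. and Nagloo, J. (2021). A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

Deneufchâtel, M., Duchamp, G. H. E., Hoang Ngoc Minh, V. and Solomon, A. I. (2011). Independence of hyperlogarithms over function fields via algebraic combinatorics. *Lecture Notes in Comput. Sci.* **6742** 127–139.

Écalle, J. (1981). *Les fonctions résurgentes*. Publ. Math. d'Orsay.

Edelsbrunner, H. (1995). The union of balls and its dual shape. *Discrete Comput. Geom.* **13** 415–440.

Engler, A. J. and Prestel, A. (2005). *Valued Fields*. Springer, Berlin.

Goaoc, X., Matoušek, J., Paták, P., Safernová, Z. and Tancer, M. (2015). Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.* **24** 438–456.

Koyama, T. (2013). Holonomic modules associated with multivariate normal probabilities of polyhedra. arXiv:1311.6905.

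Kuriki, S., Miwa, T. and Hayter, A. J. (2011). Abstract tubes associated with perturbed polyhedra with applications to multidimensional normal probability computations. arXiv:1110.2824.

Linial, N. and Nisan, N. (1990). Approximate inclusion–exclusion. *Combinatorica* **10** 349–365.

Naiman, D. Q. and Wynn, H. P. (1997). Abstract tubes, improved inclusion–exclusion identities and inequalities and importance sampling. *Ann. Statist.* **25** 1954–1983.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

Reutenauer, C. (1993). *Free Lie Algebras*. Oxford Univ. Press.

Rosenlicht, M. (1983). Hardy fields. *J. Math. Anal. Appl.* **93** 297–311.

Ruben, H. (1960). Probability content of regions under spherical normal distributions, I. *Ann. Math. Statist.* **31** 598–618.

Singer, M. F., Saunders, B. D. and Caviness, B. F. (1985). An extension of Liouville's theorem on integration in finite terms. *SIAM J. Comput.* **14** 966–990.

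Taylor, J., Takemura, A. and Adler, R. J. (2005). Validity of the expected Euler characteristic heuristic. *Ann. Probab.* **33** 1362–1396.

van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. *J. London Math. Soc.* **56** 417–434.
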